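# Three Times the Delay Diameter Is Optimal for Exact Average Consensus With Short Packets and Unknown Link Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to an additive constant, the worst-case time of exact average consensus when packets are short and the link delays are constant, symmetric, and unknown. Let $D$ be the diameter of the network measured in delay. On acyclic graphs, an algorithm of Xie, Cai, Zhang, and Fu finishes in $D$ iterations. On loopy graphs, running root selection, loop removal, and averaging concurrently takes $3D$ iterations. We prove that the factor three cannot be lowered. For all $\ell$ and $B$, we construct a graph of size polynomial in $\ell B$, with a family of delay assignments satisfying $D\le\ell+4$, on which every algorithm with $B$-bit packets needs $3\ell$ iterations in the worst case. The bound covers randomized and nonlinear algorithms that know the graph, and it holds for binary inputs. The factor three persists, asymptotically, on graphs of maximum degree three with $n^{c}$-bit packets, for an absolute constant $c>0$.**

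***Index Terms*—Average consensus, communication complexity, distributed algorithms, finite-time convergence, transmission delay.**

## I. Introduction

AVERAGING data held by the nodes of a network is a basic step in distributed estimation, sensor fusion, and optimization. Laplacian iterations [2] generally approach the average only in the limit. Much effort has therefore gone into algorithms that reach it exactly, and as early as possible.

Xie *et al.* [1] gave an optimal algorithm for acyclic graphs. It sends two numbers per edge per iteration and finishes in a number of iterations equal to the diameter. It also tolerates unknown delays, in which case it finishes within the largest path transmission time [1, Corollary 1]. For a loopy graph, they select a root, flood a token to obtain a spanning tree, and average over that tree. This crosses the network several times, whereas their lower bound accounts for only one crossing. We ask how many crossings are needed when the delays are unknown.

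With known delays, two crossings suffice: gather the sum at a root and broadcast it. Faber [3] studied the gap between one and two crossings for short packets. Hendrickx *et al.* [4] found a graph of diameter two on which linear iterations need three steps. With unknown delays, the classical method floods a token first, which makes three crossings [5], [6]. Sourav *et al.* [7] bounded the time of gossip under unknown symmetric delays up to polylogarithmic factors, in a model where a node contacts one neighbor per round. Kuhn and Oshman [8] proved polynomial lower bounds for aggregation in directed networks, where a token cannot be echoed. None of these results determines the constant in front of the diameter for symmetric unknown delays. We know of no earlier lower bound in this model that exceeds two crossings.

In this paper, we show that the constant is three. The upper bound is a concurrent version of the procedure in [1], and is essentially classical. The contribution is the lower bound of $3D-12$ iterations, where $D$ is the delay diameter. It holds for every algorithm whose packets have a bounded number of bits, on graphs that are polynomially large in that number and in $D$. On the same graphs, no prescribed node can obtain the average in fewer than $2D-8$ iterations in the worst case.

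Several ingredients are borrowed. Hidden fast and slow edges appear in [7]. Pairs of parallel edges that encode set disjointness are used for the weighted diameter in [9]. We apply the disjointness bound [10], [11] once, and we use an information argument in the style of [12]. Treating an acceptance probability as a polynomial in an intersection parameter is due to Razborov [13], and extrapolation by the three-lines theorem appears in [14].

The new difficulty is that every node is a possible relay, and the relays together can carry all the input data. We extrapolate repeatedly, each time to networks in which a constant fraction of the relays of one node have been disconnected from it. The few relays that remain are then too weak to convey the sum.

Section II states the problem, and Section III gives the algorithm. Section IV states the lower bound and constructs the network. Section V proves the bound. Section VI treats bounded degrees and the role of each assumption, and Section VII concludes.

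## II. Problem Description

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a connected undirected graph with $\mathcal V=\{1,\dots,n\}$. Node $i$ holds a value $y_i$ and a weight $w_i>0$. Every node must compute
$$\bar x=\frac{\sum_i w_iy_i}{\sum_i w_i}.\tag{1}$$

All nodes run iterations $k=0,1,2,\dots$ on a common clock. In iteration $k$, node $i$ reads the packets that have arrived, forms an estimate $\hat x_i(k)$, and sends new packets.

Each edge $e$ has an integer *delay* $T(e)\ge1$, which is constant in time and equal in both directions. A packet sent on $e$ in iteration $k$ arrives in iteration $k+T(e)$. Several packets may be in transit on one edge. The *delay diameter* $D$ is the diameter of $\mathcal G$ with edge lengths $T(e)$.

We impose two constraints.

1) *Short Packets:* In each iteration, a node sends at most $B$ bits to each neighbor.
2) *Unknown Delays:* The delay assignment belongs to a family $\mathcal T$, but the nodes are not told which member it is.

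For the lower bound, nothing else is restricted. The nodes know $\mathcal G$ and $\mathcal T$, share random coins, and have unlimited computation and storage.

Take all $w_i=1$. We say that node $i$ *succeeds at iteration $k$* if, for every assignment in $\mathcal T$ and every $y\in\{0,1\}^n$,
$$\Pr\big[\,|\hat x_i(k)-\bar x|<1/(2n)\,\big]\ge 2/3.\tag{2}$$
This is weaker than exact consensus. Logarithms and entropies are to base two.

## III. Distributed Algorithm for Loopy Graphs With Unknown Delays

### A. Distributed Algorithm

Algorithm 1 overlaps the three stages of [1]. It needs no knowledge of the graph or of $D$.

**Algorithm 1** Concurrent Loop Removal and Averaging

**Initialization:** Node $i$ sets its label to $\lambda_i=i$ and has no parent.

**Main loop:** In each iteration, node $i$ keeps the latest packet from each neighbor and does the following.

1) If a kept packet has a label above $\lambda_i$, adopt the largest such label and take one of its senders as parent.
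2) Call a neighbor a child if its kept packet is marked and has label $\lambda_i$. Set the *subtotal* to $(w_i,w_iy_i)$ plus the subtotals of the children.
3) If there is no parent, set the *total* to the subtotal. Otherwise, copy the total from the parent's packet. Output the ratio of its second entry to its first.
4) Send the label, subtotal, and total to every neighbor. Mark the packet that goes to the parent.

*Theorem 1:* For every connected graph and every delay assignment, Algorithm 1 gives $\hat x_i(k)=\bar x$ for all $i$ and all $k\ge3D$. Node $n$ has $\bar x$ for all $k\ge 2D$.

*Proof:* Let $d_i\le D$ be the delay distance from node $n$ to node $i$. Node $i$ adopts label $n$ in iteration $d_i$, and its parent never changes afterward. These final parents form a shortest-path tree.

We claim that the subtotal of $i$ is the sum over its subtree for all $k\ge2D-d_i$. For such $k$, node $i$ has label $n$. The latest packet from a child $j$ was sent in iteration $k-T((i,j))\ge2D-d_j$, so the claim follows by induction from the leaves. Node $n$ therefore has the correct total from iteration $2D$ onward, and node $i$ has it from iteration $2D+d_i$ onward. ■

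### B. Complexity Analysis

A packet holds one label, one mark, and four numbers. The parents chosen under any one label form a tree, so each number is a sum over distinct nodes. For unit weights and binary inputs, $B=O(\log n)$ suffices. Computation per iteration and storage are proportional to the degree, as required in [1].

## IV. Lower Bound for Loopy Graphs

### A. Main Result

*Theorem 2:* There is an absolute constant $\kappa$ with the following property. For all integers $\ell,B\ge1$, there are a graph with $B\le n\le(2\ell B)^\kappa$ nodes and a family $\mathcal T$ of delay assignments, each with values in $\{1,\ell,3\ell\}$ and $D\le\ell+4$, such that every algorithm with $B$-bit packets satisfies the following.

1) If $k<2\ell$, no node succeeds at iteration $k$.
2) If $k<3\ell$, some node does not succeed at iteration $k$.

Thus Theorem 1 is optimal to within 12 iterations for the whole network, and to within 8 for a single node.

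### B. Network Construction

Put $\beta=3\ell(B+1)$. Over $3\ell$ iterations, one direction of an edge carries one of at most $2^\beta$ packet sequences. Set $\eta=1/(4000\beta)$, and let $h$ be the least integer with $(9/10)^h\le\eta$. Define
$$C=2\beta(2^{h+1}+4),\quad \delta=\frac{\eta}{4050\cdot5^h},\quad \varepsilon=\frac{\delta^2}{160},\quad R=\left\lceil\frac{27^hC}{\varepsilon^2}\right\rceil.\tag{3}$$
Choose a prime $p$ with $(c_1R\beta)^2<p\le2(c_1R\beta)^2$, where the absolute integer $c_1\ge1$ is fixed in Lemma 2. Finally, set
$$Q=Rp,\qquad M=250\,QC.\tag{4}$$
Since $h=O(\log\beta)$, all these quantities and their inverses are at most $\beta^{O(1)}$.

*Stars:* The graph consists of stars joined by *long edges*. The edges inside a star have delay 1, and its leaves are called *ports*. There are two kinds of star.

- There are $M$ *sources* $i$. Each has four *peer ports* indexed by $\{a,b\}^2$, and $2^{h+1}$ *data ports* indexed by $\sigma=(\sigma_0,\dots,\sigma_h)\in\{a,b\}^{h+1}$. Its center holds a bit $y_i$. All other inputs in the network are zero.
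- There are $Q$ *sinks* $t\in\{1,\dots,R\}\times\mathbb F_p$. Each has $2^{h+1}$ data ports, indexed as above, and two *line ports* $a$ and $b$.

A *line* is a set $\{(j,c+c'j):1\le j\le R\}$ with $c,c'\in\mathbb F_p$. There are $p^2$ lines. Since $R<p$, two sinks with different first coordinates lie on exactly one common line.

*Switches:* A *switch* is a pair $s=(s^a,s^b)\in\{0,1\}^2$, and its two bits are its *sides*. It is *broken* if it equals $(0,0)$. The delays are determined by the following switches:

- $u_i$, for each source $i$;
- $q_L$, for each line $L$;
- a list $v_{it}=(v_{it1},\dots,v_{ith})$, for each source $i$ and sink $t$.

We call $v_{itg}$ a switch of *level* $g$. For a list $s$ of $h$ switches, define
$$O(s)=\{\sigma:\ s_g^{\sigma_g}=1\text{ for }g=1,\dots,h\}.$$
This set is empty exactly when $s$ contains a broken switch.

*Long edges:* A long edge is either *fast*, with delay $\ell$, or *slow*, with delay $3\ell$.

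1) For sources $i\ne j$, peer port $(\alpha,\alpha')$ of $i$ is joined to peer port $(\alpha',\alpha)$ of $j$. This edge is fast iff $u_i^\alpha=u_j^{\alpha'}=1$.
2) Data port $\sigma$ of source $i$ is joined to data port $\sigma$ of sink $t$. This edge is fast iff $u_i^{\sigma_0}=1$ and $\sigma\in O(v_{it})$.
3) For sinks $t\ne t'$, line port $\alpha$ of $t$ is joined to line port $\alpha$ of $t'$. This edge is fast iff their first coordinates agree or their common line $L$ has $q_L^\alpha=1$.

The family $\mathcal T$ consists of all assignments with no broken switch. In each of them, every two stars are joined by a fast edge, so $D\le\ell+4$. The bounds on $n$ follow from (3) and (4).

We will also run the algorithm with broken switches. For this purpose, extend its rules arbitrarily, within the $B$-bit limit, to all histories.

*Remark 1:* The idea of the construction is as follows. A source is joined to a sink by an unknown number of fast edges, so sending its bit on all of them counts the bit several times. After $\ell$ iterations, its ports know which of their edges are fast. They can then agree on one edge to any particular sink, but they cannot do so for all $Q$ sinks through one center. The proof must also exclude every form of relaying and coding.

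### C. Basic Properties

Divide iterations $0,\dots,3\ell-1$ into phases I, II, and III, each of length $\ell$. We use three facts throughout.

1) Nothing arrives on a long edge in phase I. Hence the packets that a star sends in phase I depend only on the coins and its own input.
2) The arrivals on long edges in phase II are the phase-I packets sent on fast edges.
3) The arrivals on long edges in phase III are the phase-II packets sent on fast edges.

The *transcript* of a star lists the packets on its inner edges, from iteration 0 up to a given time. It takes at most $2^C$ values. Fix the coins, the inputs, and the arrivals on long edges. A node is *consistent* with a candidate transcript if, on receiving the packets that the candidate prescribes, it sends the packets that the candidate prescribes. By induction on time, the true transcript is the only candidate with which all nodes of the star are consistent.

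Let the bits $y_i$ be independent and uniform, and put $\chi=(-1)^{\sum_i y_i}$. The *guess* of a node is $(-1)^m$, where $m$ is the integer nearest to $n\hat x(k)$. If the node succeeds, then its guess $o$ satisfies $\mathbb E[\chi o]\ge1/3$ under every assignment in $\mathcal T$.

### D. Extrapolation From Broken Networks

Let $\nu(0)=1/3$, $\nu(1)=2/3$, $\phi(0)=-\sqrt2$, and $\phi(1)=1/\sqrt2$. Then $1$ and $\phi$ are orthonormal under $\nu$. For $-1/2\le z\le1$, define a distribution on switches by
$$\mu_z(s)=\nu(s^a)\,\nu(s^b)\,\big(1+z\,\phi(s^a)\phi(s^b)\big).\tag{5}$$
It gives a broken switch with probability $(1+2z)/9$. In particular, $\mu_{-1/2}$ is uniform on the three unbroken switches, while for $z\in[0,1]$ a switch is broken with probability at least $1/9$.

We write $\mathbb E_z$ for the expectation over independent switches with law $\mu_z$. Unless stated otherwise, all switches in $u$ and $v$ are independent with law $\mu_{-1/2}$.

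Call a function of several switches *$m$-simple* if it is an average of functions of the form
$$\sum_\tau A_\tau(\text{the }a\text{-sides})\,A'_\tau(\text{the }b\text{-sides}),$$
each with at most $2^m$ terms and with $|A_\tau|,|A'_\tau|\le1$.

*Lemma 1:* Let $f$ be $m$-simple, with $m\ge0$, and suppose $|\mathbb E_zf|\le2^{-\theta}$ for all $z\in[0,1]$. Then
$$|\mathbb E_{-1/2}f|\le2^{m-\theta/5}.\tag{6}$$

*Proof:* Expand $A_\tau$ and $A'_\tau$ in the orthonormal basis of products of $\phi$ over sets $S$ of switches. By (5),
$$\mathbb E_z[A_\tau A'_\tau]=\sum_S z^{|S|}\hat A_\tau(S)\hat A'_\tau(S).$$
By the Cauchy–Schwarz and Parseval relations, this polynomial has modulus at most 1 on the closed complex unit disk. Hence $F(z)=\mathbb E_zf$ is a polynomial with $|F|\le2^m$ on that disk. This proves (6) if $\theta\le0$, so assume $\theta>0$.

Consider $F(\tanh^2\zeta)$ on the strip $0\le\operatorname{Im}\zeta\le\pi/4$, where $|\tanh\zeta|\le1$. Its modulus is at most $2^m$ on the strip and at most $2^{-\theta}$ on the real axis. The three-lines theorem [15] states that the logarithm of the supremum of a bounded analytic function over a horizontal line in a strip is convex in the height of the line.

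At $\zeta=\sqrt{-1}\,\arctan(1/\sqrt2)$, we have $\tanh^2\zeta=-1/2$. The relative height of this point is $\gamma=(4/\pi)\arctan(1/\sqrt2)<4/5$. Therefore
$$|F(-1/2)|\le2^{\gamma m-(1-\gamma)\theta}\le2^{m-\theta/5}.\qquad■$$

*Example 1:* The simplest use of Lemma 1 proves part 1) of Theorem 2. Let $k<2\ell$, fix an unbroken $q$, and let $o$ be the guess of any node. Let $f$ be the average of $\chi o$ as a function of the switches $u_j$ of all sources other than the node's own star. There are at least $M-1$ such switches.

Each port of the star sees only one side of these switches. Summing over the transcripts of the star therefore shows that $f$ is $C$-simple.

If one of these switches $u_j$ is broken, all long edges of source $j$ are slow. Then $o$ does not depend on $y_j$, and $f=0$. Thus, for $z\in[0,1]$,
$$|\mathbb E_zf|\le(8/9)^{M-1}\le2^{-(M-1)/6}.$$
Lemma 1 and (4) give $|\mathbb E[\chi o]|\le2^{C-(M-1)/30}<1/3$, so the node does not succeed.

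## V. Proof of the Lower Bound

To prove part 2), suppose that every node succeeds at some iteration $k<3\ell$. Let $o_t$ be the guess of the center of sink $t$. We first isolate a line of sinks from one another. We then use them to hide one sink from the sources, and finally remove the relays of that sink.

### A. Isolating a Line of Sinks

*Lemma 2:* If $c_1$ is a sufficiently large absolute constant, there are a setting $q$ and a line $L$ with $q_L$ broken such that $\mathbb E[\chi o_t]\ge1/5$ for every sink $t$. The expectation is over the coins, $y$, $u$, and $v$.

*Proof:* We use the following result [10], [11]. Two parties who share random coins and hold subsets of an $N$-element set must exchange $\Omega(N)$ bits to decide, with error probability at most $1/3$, whether the subsets meet.

Give Alice the set $\{L:q_L^a=0\}$ and Bob the set $\{L:q_L^b=0\}$. These sets meet exactly when some $q_L$ is broken. The parties draw the coins, $y$, $u$, and $v$ jointly. Alice simulates the line ports $a$ of all sinks, and Bob simulates every other node. Only $Q$ edges separate their parts, so one run costs at most $2\beta Q$ bits.

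With $O(\log Q)$ independent runs, Bob estimates all $Q$ numbers $\mathbb E[\chi o_t]$ with errors below $1/15$, with probability at least $2/3$. If the sets are disjoint, all these numbers are at least $1/3$. If the lemma fails and the sets meet, one of them is below $1/5$. Comparing the estimates with $4/15$ would then decide disjointness, and so
$$p^2=O(\beta Q\log Q)=O(\beta Rp^{3/2}).$$
This contradicts $p>(c_1R\beta)^2$ when $c_1$ is large. ■

Fix this $q$ and $L$ from now on. No fast edge joins two sinks of $L$.

### B. Hiding One Sink From the Sources

Let the *context* $\xi$ consist of the coins, $y$, $u$, and all lists $v_{it'}$ with $t'\notin L$. It determines the behavior, in phases I and II, of every sink outside $L$. Given $\xi$, the behavior of source $i$ in these phases depends only on $(v_{it})_{t\in L}$.

Let $\mathcal S$ be the set of the $3^h$ lists of unbroken switches, and let $\mathbf 1\in\mathcal S$ have all bits equal to 1.

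For $t\in L$, a *report* $r$ of source $i$ consists of its transcript and the packets that its data ports send to $t$, both over phases I and II. Its *peer part* is the portion of the transcript on the four edges of the peer ports. The restriction $r|_s$ omits the packets sent to $t$ by ports outside $O(s)$. For a measure on reports, $|_s$ denotes its image under this restriction. Let $P_i^s$ be the law of $r|_s$ given $\xi$ and $v_{it}=s$.

Let $J_i(r)\in\{0,1\}$ indicate that the four peer ports are consistent with the peer part of $r$. Call a measure on reports or restricted reports *local* if it equals $J_iK$, where

- $K\ge0$ does not involve $u_j$ or $y_j$ for any source $j\ne i$; and
- $K$ has mass at most 1 on each set of reports with a common peer part.

The measure $P_i^s$ is local. Indeed, $P_i^s=J_iK_i^s$, where $K_i^s$ is the probability that the center and the data ports are consistent with the transcript and send the stated packets. These nodes hear from other sources only through the peer ports. Once the peer part and the switches are fixed, they have at most one consistent run.

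*Lemma 3:* There is a sink $t\in L$ with the following property. For every $\xi$ and $i$, there are local measures $\Lambda_i$ and $\Gamma_i^s$ such that
$$P_i^s=\Lambda_i|_s+\Gamma_i^s\qquad\text{for all }s\in\mathcal S.\tag{7}$$
Moreover, if $1-e_i$ is the mass of $\Lambda_i$, then $\mathbb E_\xi\sum_ie_i\le\varepsilon M$.

*Proof:* First fix $\xi$, $i$, and $s\ne\mathbf 1$. For each $t\in L$, split the $2h$ bits of $v_{it}$ into two parts. The part $X_t$ occupies the positions where $s$ has a zero, and $U_t$ is the rest. Write $U=(U_t)_{t\in L}$, and let $U_{-t}$ omit $U_t$.

Let $\Pi$ be the transcript of source $i$, and put $I_t=I(X_t;\Pi\mid U)$. Given $U$, the variables $X_t$ are independent. Hence
$$\sum_{t\in L}I_t\le C.\tag{8}$$

Since $U_{-t}$ is independent of $v_{it}$, we also have $I_t=I(X_t;\Pi,U_{-t}\mid U_t)$. This is an average of $3^h$ relative entropies, one for each value of $v_{it}$. The two values $s$ and $\mathbf 1$ give the same $U_t$, so their relative entropies are taken with respect to the same law, and their sum is at most $3^hI_t$. By Pinsker's inequality and the triangle inequality, the laws of $(\Pi,U_{-t})$ under $v_{it}=s$ and under $v_{it}=\mathbf 1$ are within $\sqrt{3^hI_t}$ in total variation.

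A port in $O(s)$ sees only bits of $U$. Thus $r|_s$ is the same function of $(\Pi,U_{-t})$ in both cases, and
$$\mathrm{TV}\big(P_i^s,\;P_i^{\mathbf 1}|_s\big)\le\sqrt{3^hI_t}.$$
Averaging over $t$ with (8), and then summing over $s$, gives
$$\frac1R\sum_{t\in L}\sum_{s\in\mathcal S}\mathrm{TV}\big(P_i^s,\;P_i^{\mathbf 1}|_s\big)\le\sqrt{27^hC/R}\le\varepsilon.\tag{9}$$

Now fix $t$. For reports with $K_i^{\mathbf 1}(r)>0$, define
$$\omega(r)=\min_{s\in\mathcal S}\frac{K_i^s(r|_s)}{(K_i^{\mathbf 1}|_s)(r|_s)},$$
and put $\omega(r)=0$ otherwise. The term $s=\mathbf 1$ shows that $\omega\le1$. Set $\Lambda_i=J_i\,\omega K_i^{\mathbf 1}$, and define $\Gamma_i^s$ by (7). Since $(\omega K_i^{\mathbf 1})|_s\le K_i^s$, both measures are local.

Where $J_i=1$, the ratios defining $\omega$ are the corresponding ratios of $P_i^s$ to $P_i^{\mathbf 1}|_s$. Therefore
$$e_i=\sum_rP_i^{\mathbf 1}(r)\,(1-\omega(r))\le\sum_{s}\mathrm{TV}\big(P_i^s,\;P_i^{\mathbf 1}|_s\big).$$
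Sum this over $i$ and average over $\xi$. By (9), some $t\in L$ has $\mathbb E_\xi\sum_ie_i\le\varepsilon M$. ■

Fix this sink $t$, and write $s_i=v_{it}$. Given $\xi$ and all the $s_i$, the restricted reports of the sources are independent, with laws $P_i^{s_i}$.

The guess $o_t$ is a function $o$ of $\xi$, the lists $s_i$, and these reports. This is where Lemma 2 is used: the other sinks of $L$ have no fast edge to $t$. The function $o$ is obtained by simulating star $t$, so it is also defined for lists with broken switches. If $s_i$ contains a broken switch, then $o$ ignores the report of $i$.

Substitute (7) for every source and expand the product. This gives
$$\mathbb E[\chi o_t]=\sum_Z\Phi_Z,\tag{10}$$
where $Z$ is the set of sources for which $\Gamma_i^{s_i}$ is chosen. The measure $\Gamma_i^s$ has mass $e_i$, so
$$|\Phi_Z|\le\mathbb E_\xi\prod_{i\in Z}e_i\prod_{i\notin Z}(1-e_i).$$
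The right side is a probability distribution on the sets $Z$, with mean size at most $\varepsilon M$. Markov's inequality yields
$$\sum_{|Z|>10\varepsilon M}|\Phi_Z|\le1/10.\tag{11}$$

### C. Removing the Relays

Fix $Z$ with $|Z|\le\eta M$. Let $\mathbf s=(s_i)_{i\notin Z}$ now be arbitrary, with broken switches allowed. Call $i\notin Z$ a *survivor* if $s_i$ has no broken switch, and let $W$ be the set of survivors. Define
$$\Psi(\mathbf s)=\mathbb E\Big[\chi\sum_{(r_i)_{i\in Z\cup W}}o\;\prod_{i\in Z}\Gamma_i^{s_i}(r_i)\prod_{i\in W}\Lambda_i(r_i)\Big].\tag{12}$$
Here the reports of the sources in $Z$ are restricted ones. The expectation is over $\xi$ and over the lists $s_i\in\mathcal S$ with $i\in Z$. We have $|\Psi|\le1$ and $\Phi_Z=\mathbb E_{-1/2}\Psi$.

The next lemma shows that few survivors cannot convey the parity.

*Lemma 4:* If $|W|\le\eta M$, then $|\Psi(\mathbf s)|\le2^{-M/120}$.

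*Proof:* Put $H=Z\cup W$, so that $|H|\le2\eta M\le M/2$. Regard the bracket in (12) as a function of the switches $u_j$ with $j\notin H$, and let $f$ be its average over all the other random variables.

All edges from a source $j\notin H$ to $t$ are slow. By locality, these switches therefore enter the bracket in only two ways: through the indicators $J_i$ with $i\in H$, and through the runs of the sinks outside $L$. Both are defined for broken $u_j$ as well, and this extends $f$ to all values of the switches.

Expand the bracket over the peer parts of the $|H|$ reports, and over the transcripts of the sinks outside $L$ in phases I and II. The number of terms is at most $2^m$, where
$$m=8\beta\cdot2\eta M+QC=M/125.$$
Within a term, the packets that the sinks outside $L$ send to $t$ are determined by their transcripts, the coins, and $q$. Each term is thus a product of two factors:

- a number that does not involve the switches $u_j$ with $j\notin H$, and has modulus at most 1 by locality;
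- the indicator that the peer ports in $H$ and the data ports of those sinks are consistent.

Each of these ports sees only one side of the switches in question. Hence $f$ is $m$-simple.

If some $u_j$ with $j\notin H$ is broken, all long edges of $j$ are slow. Then $y_j$ enters the bracket only through $\chi$, and $f=0$. For $z\in[0,1]$, it follows that
$$|\mathbb E_zf|\le(8/9)^{M/2}\le2^{-M/12}.$$
Lemma 1 gives $|\Psi(\mathbf s)|=|\mathbb E_{-1/2}f|\le2^{M/125-M/60}\le2^{-M/120}$. ■

We now transfer this bound to unbroken lists, one level at a time.

*Lemma 5:* If $|Z|\le\eta M$, then $|\Phi_Z|\le2^{2C-\delta M}$.

*Proof:* We first show that $\Psi$ is $C$-simple in its switches of any one level $g$, with the other levels fixed.

Fix $\xi$, together with the lists and reports of the sources in $Z$. The reports carry weights of total mass at most 1. For each $i\notin Z$, independently draw a report from $\Lambda_i$, and declare that $i$ *fails* with the remaining probability $e_i$. A failed source sends nothing. These draws do not depend on $\mathbf s$. Then $\Psi$ is a weighted average of
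$$\chi\cdot o\cdot\mathbb 1\{\text{no survivor fails}\}.$$

Source $i$ is a survivor exactly when some $\sigma$ lies in $O(s_i)$. The condition $\sigma\in O(s_i)$ involves only side $\sigma_g$ of the switch of level $g$. The indicator above is therefore a function of the $a$-sides times a function of the $b$-sides.

Likewise, data port $\sigma$ of $t$ sees only side $\sigma_g$ of the switches of level $g$. Expanding $o$ over the at most $2^C$ transcripts of star $t$ shows that $\Psi$ is $C$-simple. This property is preserved by averaging over other levels.

For $0\le g\le h$, let $\Psi_g$ be the average of $\Psi$ over levels $g+1,\dots,h$ under $\mu_{-1/2}$. Put $\theta_g=5^g\delta M-2C$, and note that $\theta_g\le\eta M/4050$. We prove the following claim by downward induction on $g$.

*If at most $(9/10)^gM$ sources outside $Z$ have no broken switch in levels $1,\dots,g$, then $|\Psi_g|\le2^{-\theta_g}$.*

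For $g=h$, this follows from Lemma 4. Assume the claim for some $g\ge1$. Fix levels $1,\dots,g-1$ so that at most $N=(9/10)^{g-1}M$ sources remain unbroken. By the minimality of $h$, we have $N>\eta M$.

Draw level $g$ from $\mu_z$, with $z\in[0,1]$. Each of these sources remains unbroken independently, with probability at most $8/9$. By Hoeffding's inequality, the probability that more than $9N/10$ remain is at most
$$e^{-N/4050}\le2^{-\theta_g}.$$
Together with the induction hypothesis and $|\Psi_g|\le1$, this gives $|\mathbb E_z\Psi_g|\le2^{1-\theta_g}$. Lemma 1 now yields
$$|\Psi_{g-1}|\le2^{C-(\theta_g-1)/5}\le2^{-\theta_{g-1}}.$$
This proves the claim. The case $g=0$ is the lemma, since $\Psi_0=\Phi_Z$. ■

*Proof of Theorem 2:* Part 1) was proved in Example 1. For part 2), note that $10\varepsilon\le\eta$, so Lemma 5 applies to every $Z$ with $|Z|\le10\varepsilon M$. The binary entropy of $x$ is at most $2\sqrt x$, so the number of these sets is at most
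$$2^{2\sqrt{10\varepsilon}\,M}=2^{\delta M/2}.$$
Also, $Q\ge1/\delta$, which gives $\delta M\ge250C$. Combining (10), (11), and Lemma 5, we obtain
$$\mathbb E[\chi o_t]\le\frac1{10}+2^{2C-\delta M/2}<\frac15.$$
This contradicts Lemma 2. ■

## VI. Properties and Modifications

### A. Bounded Degree and Small Diameter

The setting of [1] emphasizes networks with few neighbors per node and a small diameter. The factor three persists there.

*Corollary 1:* There is an absolute constant $c>0$ with the following property. For every $\rho<3$, there are arbitrarily large $n$-node graphs of maximum degree three, each with a family of delay assignments satisfying $D\le D_0=O_\rho(\log n)$, on which no algorithm with $n^c$-bit packets makes all nodes succeed at an iteration $k\le\rho D_0$.

*Proof:* Take the graph of Theorem 2, and let $n_0$ be its size. Replace each node by a balanced binary tree with one leaf for each incident edge. Give the tree edges unit delay, and place the input at the root. The new graph has maximum degree three and $n\le2n_0^2$ nodes.

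The paths that gave $D\le\ell+4$ visit at most six original nodes. We may therefore take $D_0=\ell+4+12\lceil\log n_0\rceil$.

An original node can simulate its tree and multiply the output of the root by $n/n_0$. Hence the bound of $3\ell$ iterations carries over to the new graph.

Now choose $\ell=\lceil m\log B\rceil$ for a constant $m$. For large $B$, we have $B\le n_0\le B^{2\kappa}$. It follows that $n\le B^{5\kappa}$ and $D_0\le(1+25\kappa/m)\ell$. Take $c=1/(5\kappa)$, and take $m$ large enough that $\rho D_0<3\ell$. ■

### B. Role of the Assumptions

Relaxing any one of the following conditions removes the factor three.

1) *Loops:* On an acyclic graph, $D$ iterations suffice [1, Corollary 1].
2) *Unknown Delays:* With known delays, gathering and broadcasting take $2D$ iterations.
3) *Short Packets:* With unrestricted packets, flooding all inputs takes $D$ iterations. Packets must be measured in bits for this reason, since one real number of unlimited precision can encode all the inputs.
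4) *Exactness:* For nonnegative data, a fixed relative accuracy can be reached with high probability in $D$ iterations, by flooding minima of random variables [16].
5) *Output at Every Node:* A single prescribed node can finish in $2D$ iterations, by giving it the largest label in Algorithm 1.

In Theorem 2, the delay of every edge is known in advance to within a factor of three. This limited uncertainty already forces all three crossings.

## VII. Conclusion

With short packets and constant, symmetric, unknown delays, exact average consensus on loopy graphs takes $3D-O(1)$ iterations in the worst case, and $3D$ iterations suffice. At a single prescribed node, the corresponding bounds are $2D-O(1)$ and $2D$. Once the root selection, loop removal, and averaging stages of [1] are run concurrently, no short-packet algorithm improves on their worst case by more than an additive constant.

Two questions remain open. The exponent $\kappa$ in our proof is large, and we do not know the smallest packet length that permits a factor below three. Our construction also relies on unequal delays. It does not decide whether three crossings are needed when all delays equal one and the graph itself is unknown.
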